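\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\allowdisplaybreaks

\title{Complete tail asymptotics for the non-singular unified skew normal copula in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We expand to all orders the joint tail of the copula of a non-singular unified skew normal distribution, in any dimension and for any skewness. We also give a first-order formula which holds uniformly on compact parameter sets. For the bivariate skew normal this is a single closed expression joining the regimes of positive, zero and negative skewness. For the bivariate extended skew normal, the slowly varying part of the tail contains a factor $\exp(-\beta\sqrt{-2\log u})$ with $\beta\neq0$ exactly when the extension parameter is non-zero and the margins are skewed in opposite directions. A complete expansion of the marginal quantile function is obtained on the way.
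\end{abstract}

\section{Introduction}
Let $\mathbf X=(X_1,\dots,X_d)^T$, $d\ge2$, have continuous and strictly increasing marginal distribution functions $F_1,\dots,F_d$, and copula
\[
C(u_1,\dots,u_d)=\PP\big(X_1\le F_1^{-1}(u_1),\dots,X_d\le F_d^{-1}(u_d)\big).
\]
For $d=2$, the limit of $\lambda_L(u)=C(u,u)/u$ as $u\to0^+$ is the usual measure of dependence in the lower tail. When the limit is zero, what dependence remains is described by the speed of convergence. Following \citet{LT97} and \citet{HJ11}, one seeks a representation
\begin{equation}\label{order}
C(u,\dots,u)=u^{\kappa}\mathcal L(u),
\end{equation}
with $\mathcal L$ slowly varying at $0$. The exponent $\kappa$ is the tail order, and the limit of $C(uw_1,\dots,uw_d)/C(u,\dots,u)$ is the tail order function. The bivariate normal with correlation $\rho$ has $\kappa=2/(1+\rho)$, and its $\mathcal L$ is asymptotically a multiple of a power of $-\log u$; see \citet{FS11}.

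The skew normal distribution $SN_d(\theta,R)$ of \citet{AD96} has density $2\phi_d(x,R)\Phi(\theta^Tx)$. Here $\theta\in\R^d$, $R$ is a positive definite correlation matrix (with off-diagonal entry $\rho$ if $d=2$), $\phi_d(\cdot,R)$ is the centred normal density, and $\phi$, $\Phi$ denote the standard normal density and cdf. Its components are tail independent \citep{LRW09}. For $d=2$ and $\theta_1=\theta_2$, Theorem~2 of \citet{FS15} gives $\kappa$ and the leading term of $\mathcal L$; see also \citet{FS16}. There is one formula for positive and one for negative skewness, and neither tends to the normal formula as the skewness vanishes.

Unequal skewness, still for $d=2$ and to first order, was treated by \citet{BPS17} and, for all $\rho$, by \citet{FS22}. \citet{BPXS18} considered the bivariate extended skew normal. In all these results the slowly varying part is a multiple of a power of $-\log u$. In higher dimensions, \citet{JL19} studied tail densities under the assumption that the margins are tail equivalent.

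Our aim is to remove the restrictions on dimension and skewness, to go beyond the leading term, and to describe the passage from one regime to another. We work with the unified skew normal family of \citet{AA06}. Let $m\ge1$, $n=d+m$, $D=\{1,\dots,d\}$ and $E=\{d+1,\dots,n\}$. Let $Z$ be a centred normal vector in $\R^n$ whose covariance
\[
\Sigma=\begin{pmatrix}R&-\Delta\\-\Delta^T&\Gamma\end{pmatrix}
\]
is a \emph{positive definite} correlation matrix. This non-singularity is assumed throughout. For $\tau\in\R^m$ we write $\mathbf X\sim SUN_{d,m}(R,\Delta,\Gamma,\tau)$ if $\mathbf X$ is distributed as $-Z_D$ given $Z_E\ge-\tau$, vector inequalities being componentwise. Thus
\begin{equation}\label{sun}
\PP(\mathbf X\le-x)=p^{-1}\,\PP\big(Z\ge(x,-\tau)\big),\qquad p=\PP(Z_E\ge-\tau).
\end{equation}
The case $m=1$, where $\Delta$ is a vector $\delta$, is the extended skew normal. If also $\tau=0$, we recover $SN_d(\theta,R)$ with $\delta=R\theta/\sqrt{1+\theta^TR\theta}$.

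With $t=\sqrt{-2\log u}$, we prove that every such distribution satisfies
\[
C(u,\dots,u)=Ku^{\kappa}e^{-\beta t}t^{\gamma}\Big\{1+\frac{P_1}{t}+\frac{P_2}{t^2}+\cdots\Big\}
\]
in the sense of asymptotic series. Here $P_j$ is a polynomial in $\log t$ of degree at most $j$, and the constants are explicit in terms of the solutions of $d+1$ quadratic programmes. The result includes the boundaries between regimes, and it allows the arguments of $C$ to be different powers of $u$, as in \citet{WT13}. We also prove a first-order formula whose relative error is $O(t^{-1}\log t)$ uniformly on compact parameter sets.

To our knowledge three consequences are new even for $d=2$. First, $\beta$ can be non-zero for the extended skew normal, which corrects a formula of \citet{BPXS18}. Second, all the regimes of the bivariate skew normal are limits of one closed formula. Third, we find the first correction to the known skew normal asymptotics, and its order depends on the regime.

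The starting point is the classical analysis of normal orthant probabilities by quadratic programming \citep{Sav62,Rub64,HH03,Has05}, which \citet{DF23} applied to the normal copula. We apply it to the joint law and to each margin, with error bounds that survive the substitution of the quantiles.

Section 2 contains the orthant estimates and the expansion of the quantile function. Section 3 contains the main theorem and its consequences, ending with the upper tail.

\section{Asymptotic expansion of the quantile function}
By (\ref{sun}), both the joint and the marginal distribution functions are normal orthant probabilities, so we begin with these. For the moment let $Z$ be any centred normal vector with positive definite covariance $S$ and density $f$, and let $b$ be a vector with at least one positive entry. The problem
\[
\text{minimise } z^TS^{-1}z\quad\text{subject to } z\ge b
\]
has a unique solution. By the Karush--Kuhn--Tucker conditions this solution is $S\mu$, where the \emph{multiplier} $\mu$ is the unique vector such that
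\begin{equation}\label{kkt}
\mu\ge0,\qquad s:=S\mu-b\ge0,\qquad \mu^Ts=0.
\end{equation}
The minimum is $q=\mu^TS\mu=\mu^Tb>0$. The multiplier is continuous in $(S,b)$: it is locally bounded because $q\le b^TS^{-1}b$, and (\ref{kkt}) is preserved under limits. Put $I=\{j:\mu_j>0\}$, $J=\{j:\mu_j=s_j=0\}$, and
\begin{align*}
M(t,h)&=\int_{z\ge-ts}e^{-t\mu^Tz}f(z+h)\,dz,\\
g(h)&=\phi_{|I|}(h_I,S_{II})\,\PP(Z_J\ge h_J\mid Z_I=h_I),\qquad
G_j(h)=\sum_{|\alpha|=j}\frac{\partial^\alpha g(h)}{\prod_{l\in I}\mu_l^{\alpha_l+1}}.
\end{align*}
The sum runs over multi-indices supported on $I$, and the conditional probability is $1$ if $J$ is empty. Note that $G_0>0$. We write $\asymp$ between two quantities whose ratio stays between positive constants.

The leading term in part (a) below is known \citep{HH03,Has05}, and \citet{Rub64} gave a full expansion when all the multipliers are positive. We include a proof of the form that we need.

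\begin{Lemma}\label{lem}
For all $t>0$ and all $h$,
\begin{equation}\label{tilt}
\PP(Z\ge tb+h)=e^{-qt^2/2-t\mu^Th}M(t,h).
\end{equation}
\begin{enumerate}
\item[(a)] For fixed $(S,b)$ and $N\ge0$, uniformly for bounded $h$,
\[
M(t,h)=t^{-|I|}\Big\{\sum_{j=0}^NG_j(h)t^{-j}+O(t^{-N-1})\Big\},\quad\text{as } t\to\infty.
\]
\item[(b)] Uniformly for $(S,b,h)$ in a compact set of admissible values, $t>0$ and $|\varepsilon|\le1$,
\[
M(t,h)\asymp\prod_j(1+t\mu_j)^{-1},\qquad M(t,h+\varepsilon)=M(t,h)\{1+O(|\varepsilon|)\}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
In $\int_{x\ge tb+h}f(x)\,dx$ substitute $x=tS\mu+h+z$. The region becomes $z\ge-ts$, and (\ref{tilt}) follows from $f(tS\mu+y)=e^{-qt^2/2-t\mu^Ty}f(y)$.

(a) We have $s_I=0$ and $\mu_{I^c}=0$. Setting $z_I=y/t$ and integrating out the other coordinates gives
\begin{align*}
t^{|I|}M(t,h)=\int_{y\ge0}&e^{-\mu_I^Ty}\,\phi_{|I|}(h_I+y/t,S_{II})\\
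&\times\PP\big(Z_{I^c}\ge h_{I^c}-ts_{I^c}\mid Z_I=h_I+y/t\big)\,dy.
\end{align*}
We delete from this event the inequalities with $s_j>0$. For $|y|\le t$, the conditional law of $Z_j$ is normal with bounded mean and fixed variance, so each deleted inequality fails with probability $O(e^{-ct^2})$ for some $c>0$. The region $|y|>t$ contributes $O(e^{-ct})$ both before and after the deletion, since $\mu_I>0$. Hence, extending $y$ by zeros outside $I$,
\[
t^{|I|}M(t,h)=\int_{y\ge0}e^{-\mu_I^Ty}g(h+y/t)\,dy+O(e^{-ct}).
\]
The function $g$ is a normal density times a non-singular normal survival function, each evaluated at a linear function of $h$. So each of its derivatives is bounded, and
\[
g(h+y/t)=\sum_{|\alpha|\le N}\frac{\partial^\alpha g(h)\,y^\alpha}{\alpha!\,t^{|\alpha|}}+O\big(|y|^{N+1}t^{-N-1}\big).
\]
Now integrate term by term, using $\int_0^\infty e^{-\mu_l x}x^k\,dx=k!/\mu_l^{k+1}$.

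(b) By compactness there are positive constants $c_1,\dots,c_4$ such that, for all $z$ and $|\varepsilon|\le1$,
\begin{equation}\label{gb}
f(z+h)\ge c_1e^{-c_2|z|^2},\qquad f(z+h+\varepsilon)+|\nabla f(z+h+\varepsilon)|\le c_3e^{-c_4|z|^2}.
\end{equation}
For each $j$ either $\mu_j=0$ or $s_j=0$. In both cases, for fixed $c>0$,
\begin{equation}\label{oned}
\int_{-ts_j}^\infty e^{-t\mu_jx-cx^2}dx\asymp(1+t\mu_j)^{-1}.
\end{equation}
The bounds in (\ref{gb}) factorise over the coordinates, so the first assertion follows. The gradient bound gives in the same way $|M(t,h+\varepsilon)-M(t,h)|=O\big(|\varepsilon|\prod_j(1+t\mu_j)^{-1}\big)$, which proves the second.
\end{proof}

We return to $\mathbf X\sim SUN_{d,m}(R,\Delta,\Gamma,\tau)$. For $i\in D$, the \emph{$i$th marginal problem} takes $S$ to be the covariance of $(Z_i,Z_E)$ and $b=(\sigma_i,0,\dots,0)$, where $\sigma_i>0$ is chosen to make the minimum equal to $1$. There is exactly one such $\sigma_i$, since the minimum is proportional to $\sigma_i^2$. Objects belonging to this problem carry a superscript $(i)$. As $q=\mu^Tb$, the multiplier has the form $\mu^{(i)}=(1/\sigma_i,\mu^{(i)}_E)$. Define
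\begin{align*}
&\xi_i=\sigma_i\tau^T\mu_E^{(i)},\qquad h^{(i)}=(\xi_i,-\tau),\qquad M_i(t)=M^{(i)}(t,h^{(i)}),\\
&k_i=|I^{(i)}|,\qquad A_i=\frac{G_0^{(i)}(h^{(i)})}{p},\qquad c_{ij}=\frac{G_j^{(i)}(h^{(i)})}{G_0^{(i)}(h^{(i)})}.
\end{align*}
The choice of $\xi_i$ makes $h^{(i)}$ orthogonal to $\mu^{(i)}$. So (\ref{sun}) and Lemma \ref{lem}(a) give, as $y\to\infty$,
\begin{equation}\label{marg}
F_i(-\xi_i-\sigma_iy)=A_iy^{-k_i}e^{-y^2/2}\Big\{1+\sum_{j=1}^Nc_{ij}y^{-j}+O(y^{-N-1})\Big\}.
\end{equation}
The quantities $p$, $\sigma_i$, $\mu^{(i)}$ and $\xi_i$ are continuous in $(\Sigma,\tau)$, whereas $k_i$ and $A_i$ are not. This is why the next theorem has two parts.

\begin{Theorem}\label{quant}
Let $\mathbf X\sim SUN_{d,m}(R,\Delta,\Gamma,\tau)$, and define $y_i=y_i(t,w)$ by
\[
F_i^{-1}(we^{-t^2/2})=-\xi_i-\sigma_iy_i.
\]
The following hold as $t\to\infty$, uniformly for $w$ in compact subsets of $(0,\infty)$.
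\begin{enumerate}
\item[(a)] Fix $(\Sigma,\tau)$ and put $\ell=k_i\log t+\log(w/A_i)$. There are polynomials $Q_{ij}$ of degree at most $(j+1)/2$ such that, for every $N\ge1$,
\[
y_i=t+\sum_{j=1}^N\frac{Q_{ij}(\ell)}{t^j}+O\Big(\frac{(\log t)^{(N+2)/2}}{t^{N+1}}\Big).
\]
In particular $Q_{i1}=-\ell$, $Q_{i2}=c_{i1}$ and $Q_{i3}=-\frac12\ell^2+k_i\ell+c_{i2}-\frac12c_{i1}^2$.
\item[(b)] Uniformly for $(\Sigma,\tau)$ in compact sets, $y_i-t=O(t^{-1}\log t)$ and
\[
e^{-t(y_i-t)}=\frac{pw}{M_i(t)}\Big\{1+O\Big(\frac{\log t}{t}\Big)\Big\}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We prove (b) first. Apply (\ref{tilt}) with $h=h^{(i)}+(\sigma_i\epsilon,0,\dots,0)$ for small real $\epsilon$. By Lemma \ref{lem}(b),
\begin{equation}\label{shift}
F_i\big(-\xi_i-\sigma_i(t+\epsilon)\big)=p^{-1}e^{-t^2/2-t\epsilon}M_i(t)\{1+O(|\epsilon|)\},
\end{equation}
and $\log M_i(t)=O(\log t)$, both uniformly. For a sufficiently large constant $c$ and all large $t$, the right side is therefore below $we^{-t^2/2}$ at $\epsilon=ct^{-1}\log t$ and above it at $\epsilon=-ct^{-1}\log t$. Monotonicity gives $|y_i-t|\le ct^{-1}\log t$. Taking $\epsilon=y_i-t$ in (\ref{shift}) completes (b).

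For (a), put $\zeta=y_i/t$, $x=1/t$ and $\eta=\ell/t^2$. By (b), $(\zeta,x,\eta)\to(1,0,0)$. Taking logarithms in (\ref{marg}) shows that $\Psi(\zeta,x,\eta)=O(x^{N+3})$, where
\[
\Psi(\zeta,x,\eta)=\zeta^2-1+2\eta+2k_ix^2\log\zeta-2x^2\log\Big(1+\sum_{j=1}^Nc_{ij}x^j\zeta^{-j}\Big).
\]
The function $\Psi$ is analytic near $(1,0,0)$, and at that point $\Psi=0$, $\partial_x\Psi=0$ and $\partial_\zeta\Psi=2$. By the implicit function theorem, $\Psi=0$ has an analytic root
\[
\zeta_N(x,\eta)=\sum_{k,l\ge0}e_{kl}\,x^k\eta^l,\qquad e_{00}=1,\quad e_{10}=0.
\]
By the mean value theorem, $\zeta=\zeta_N(x,\eta)+O(x^{N+3})$.

The term $(k,l)$ contributes $e_{kl}\ell^{\,l}t^{-(k+2l-1)}$ to $t\zeta_N$. Collecting the terms with $k+2l-1=j$ defines $Q_{ij}$ and bounds its degree. Both $x$ and $|\eta|^{1/2}$ are $O(t^{-1}\sqrt{\log t})$, so the terms with $k+2l\ge N+2$ add up to the stated remainder. Uniqueness of asymptotic expansions shows that $Q_{ij}$ does not depend on $N$. Finally, the equation for $\zeta$ gives
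\[
y_i^2=t^2-2\ell+2c_{i1}t^{-1}+(2k_i\ell+2c_{i2}-c_{i1}^2)t^{-2}+o(t^{-2}),
\]
and comparison with $t^2+2Q_{i1}+2Q_{i2}t^{-1}+(2Q_{i3}+Q_{i1}^2)t^{-2}$ identifies the first three polynomials.
\end{proof}

When $m=1$, put $\lambda_i=\delta_i/\sqrt{1-\delta_i^2}$ and $x^\pm=\max(\pm x,0)$. Substitution in (\ref{kkt}) verifies that
\begin{equation}\label{m1}
\sigma_i=\sqrt{1-(\delta_i^+)^2},\qquad \mu^{(i)}=(1,\delta_i^+)/\sigma_i,\qquad \xi_i=\tau\delta_i^+.
\end{equation}
The definitions then give the following values.
\[
\begin{array}{c|ccc}
&\delta_i>0&\delta_i=0&\delta_i<0\\\hline
k_i&2&1&1\\
\sqrt{2\pi}A_i&\phi(\tau)/\{\lambda_i\Phi(\tau)\}&1&1/\Phi(\tau)\\
(c_{i1},c_{i2})\text{ when }\tau=0&(0,-3-\lambda_i^{-2})&(0,-1)&(0,-1)
\end{array}
\]
For the univariate skew normal, the tail (\ref{marg}) was studied by \citet{Cap10}, and the first terms of the quantile expansion are in \citet{FS15,FS17}.

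\section{Main result}
Let $r,w\in(0,\infty)^d$ and put
\[
u_i=w_iu^{r_i^2},\qquad t=\sqrt{-2\log u},\qquad \ell_i=k_i\log(r_it)+\log(w_i/A_i).
\]
The \emph{joint problem} takes $S=\Sigma$ and $b=(\sigma_1r_1,\dots,\sigma_dr_d,0,\dots,0)$. From now on $\mu,s,I,J,M,g,G_j$ refer to this problem, and $\kappa$ denotes its minimum. With $h=(\xi_1,\dots,\xi_d,-\tau)$, define
\begin{equation}\label{const}
a_i=\frac{\sigma_i\mu_i}{r_i},\quad \beta=\mu^Th,\quad \gamma=\sum_{i=1}^da_ik_i-|I|,\quad K=\frac{G_0(h)}{p}\prod_{i=1}^d\Big(\frac{r_i^{k_i}}{A_i}\Big)^{a_i}.
\end{equation}

\begin{Theorem}\label{main}
Let $\mathbf X\sim SUN_{d,m}(R,\Delta,\Gamma,\tau)$ with $d\ge2$ and $\Sigma$ positive definite, and let $u\to0^+$.
\begin{enumerate}
\item[(a)] Fix $(\Sigma,\tau,r)$. There are polynomials $P_j$ in $\ell_1,\dots,\ell_d$, of total degree at most $j$, such that for every $N\ge0$
\begin{equation}\label{exp}
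C(u_1,\dots,u_d)=Ku^\kappa e^{-\beta t}t^\gamma\prod_{i=1}^dw_i^{a_i}\,\Big\{1+\sum_{j=1}^N\frac{P_j}{t^j}+O\Big(\Big(\frac{\log t}{t}\Big)^{N+1}\Big)\Big\},
\end{equation}
uniformly for $w$ in compact subsets of $(0,\infty)^d$.
\item[(b)] Uniformly for $(\Sigma,\tau,r,w)$ in any compact set of admissible values,
\begin{align}
C(u_1,\dots,u_d)&=u^\kappa e^{-\beta t}\,\frac{M(t,h)}{p}\prod_{i=1}^d\Big(\frac{pw_i}{M_i(r_it)}\Big)^{a_i}\,\Big\{1+O\Big(\frac{\log t}{t}\Big)\Big\}\label{unif}\\
&\asymp u^\kappa e^{-\beta t}\prod_{j=1}^n(1+t\mu_j)^{-1}\prod_{i=1}^d\prod_{j}\big(1+t\mu_j^{(i)}\big)^{a_i}.\notag
\end{align}
\item[(c)] If $r_1=\dots=r_d=1$, then $\kappa=a_1+\dots+a_d>1$, and at least two of the $a_i$ are positive. The tail order is $\kappa$ and the tail order function is $\prod_iw_i^{a_i}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Since $u_i=w_ie^{-(r_it)^2/2}$, Theorem \ref{quant} applies to $y_i=y_i(r_it,w_i)$. Define $\varepsilon\in\R^n$ by $\varepsilon_i=\sigma_i(y_i-r_it)$ for $i\in D$, and $\varepsilon_E=0$. Then $t\mu_i\varepsilon_i=a_ir_it(y_i-r_it)$, so (\ref{sun}) and (\ref{tilt}) give the identity
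\begin{align}
C(u_1,\dots,u_d)&=p^{-1}\PP(Z\ge tb+h+\varepsilon)\notag\\
&=p^{-1}u^\kappa e^{-\beta t}M(t,h+\varepsilon)\prod_{i=1}^de^{-a_ir_it(y_i-r_it)}.\label{exact}
\end{align}

(a) It suffices to take $N\ge1$. Put $T_i=r_it(y_i-r_it)+\ell_i$, and note that $e^{\ell_i}=t^{k_i}r_i^{k_i}w_i/A_i$. By (\ref{exact}) and Lemma \ref{lem}(a),
\begin{equation}\label{ratio}
\frac{C(u_1,\dots,u_d)}{Ku^\kappa e^{-\beta t}t^\gamma\prod_iw_i^{a_i}}
=e^{-\sum_ia_iT_i}\Big\{\sum_{j=0}^N\frac{G_j(h+\varepsilon)}{G_0(h)\,t^j}+O(t^{-N-1})\Big\}.
\end{equation}
Theorem \ref{quant}(a), used with $N$ and with $N+1$ terms, gives
\[
\varepsilon_i=\sigma_i\sum_{j=1}^N\frac{Q_{ij}(\ell_i)}{(r_it)^j},\qquad T_i=\sum_{j=1}^N\frac{Q_{i,j+1}(\ell_i)}{(r_it)^j},
\]
up to errors $O((t^{-1}\log t)^{N+1})$, because $(N+3)/2\le N+1$. In both sums the coefficient of $t^{-j}$ has degree at most $\lfloor(j+2)/2\rfloor\le j$. This bound on degrees is preserved by addition and multiplication.

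Now $\varepsilon$ and the $T_i$ are $O(t^{-1}\log t)$, and the exponential and the $G_j$ are smooth. Replacing these functions in (\ref{ratio}) by their Taylor polynomials of degree $N$, at $0$ and at $h$ respectively, costs $O((t^{-1}\log t)^{N+1})$. So does discarding the resulting terms in $t^{-j}$ with $j>N$. What remains is (\ref{exp}), and the coefficient of $t^{-j}$ does not depend on $N\ge j$.

(b) By continuity, $(\Sigma,b,h)$ stays in a compact set and the $a_i$ are bounded. Theorem \ref{quant}(b) gives $|\varepsilon|=O(t^{-1}\log t)$ uniformly, so $M(t,h+\varepsilon)=M(t,h)\{1+O(t^{-1}\log t)\}$ by Lemma \ref{lem}(b). Theorem \ref{quant}(b) also evaluates each factor of the product in (\ref{exact}). This proves (\ref{unif}). The two-sided estimate follows on applying Lemma \ref{lem}(b) to $M$ and to each $M_i$.

(c) We have $\kappa=\mu^Tb=\sum_ia_i$. Relax the joint problem by keeping only the constraints $z_i\ge\sigma_i$ and $z_E\ge0$. Let $\tilde\mu^{(i)}\in\R^n$ be $\mu^{(i)}$ extended by zeros. The vector $\Sigma\tilde\mu^{(i)}$ satisfies the optimality conditions of the relaxed problem. It is therefore the unique minimiser, and the minimum is $1$. Hence $\kappa\ge1$, and equality would force $\mu=\tilde\mu^{(i)}$ for every $i$. This is impossible, since the first entry of $\tilde\mu^{(1)}$ is positive and that of $\tilde\mu^{(2)}$ is zero. So $\kappa>1$.

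If $\mu_i$ were the only positive entry of $\mu_D$, then $(\mu_i,\mu_E)$ would satisfy (\ref{kkt}) for the $i$th marginal problem, giving $\kappa=1$. Thus at least two $a_i$ are positive. The last assertion follows from (a), because $e^{-\beta t}t^\gamma$ is slowly varying as a function of $u$.
\end{proof}

Every $P_j$ can be read off from (\ref{ratio}). For instance,
\begin{equation}\label{P1}
P_1=\frac{G_1(h)}{G_0(h)}-\sum_{i=1}^d\frac{a_ic_{i1}+\sigma_i\ell_i\,\partial_i\log g(h)}{r_i}.
\end{equation}

In Corollaries \ref{esn}--\ref{equi} we take $m=1$ and $r_1=\dots=r_d=1$. Write
\[
\varsigma=\sqrt{1-\delta^TR^{-1}\delta},\qquad\theta=R^{-1}\delta/\varsigma,\qquad\chi=\theta^T\sigma,
\]
where $\sigma=(\sigma_1,\dots,\sigma_d)^T$ is given by (\ref{m1}). For $\tau=0$ this $\theta$ is the parameter of $SN_d(\theta,R)$. The vector $s$ in (\ref{kkt}) is
\begin{equation}\label{rows}
s_D=R\mu_D-\delta\mu_n-\sigma,\qquad s_n=\mu_n-\delta^T\mu_D.
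\end{equation}
Suppose that $\mu_D>0$. Then $s_D=0$, so $\mu_D=R^{-1}\sigma+\varsigma\mu_n\theta$ and $s_n=\varsigma^2\mu_n-\varsigma\chi$. As $\mu_n,s_n\ge0$ and $\mu_ns_n=0$, we obtain
\begin{equation}\label{sol}
\mu_D=R^{-1}\sigma+\chi^+\theta,\quad \mu_n=\chi^+/\varsigma,\quad s_n=\varsigma\chi^-,\quad \kappa=\sigma^TR^{-1}\sigma+(\chi^+)^2.
\end{equation}
Conversely, (\ref{sol}) solves (\ref{kkt}) whenever
\begin{equation}\label{sav}
R^{-1}\sigma+\chi^+\theta>0.
\end{equation}
By Theorem \ref{main}(c), both (\ref{sol}) and (\ref{sav}) \emph{always hold when $d=2$}.

We first determine when the factor $e^{-\beta t}$ is present.

\begin{Corollary}\label{esn}
For the extended skew normal in any dimension,
\[
\beta=\tau\min\Big(\sum_{i=1}^d\mu_i\delta_i^+,\ \sum_{i=1}^d\mu_i\delta_i^-\Big).
\]
If $d=2$, then $\beta\ne0$ if and only if $\tau\ne0$ and $\delta_1\delta_2<0$. In that case, and only then, the function $\mathcal L$ in (\ref{order}) is not asymptotic to a multiple of a power of $-\log u$.
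\end{Corollary}

\begin{proof}
Call the two sums $U_+$ and $U_-$. By (\ref{kkt}) and (\ref{rows}), $\mu_n=(U_+-U_-)^+$. By (\ref{m1}), $\beta=\tau(U_+-\mu_n)=\tau\min(U_+,U_-)$. For $d=2$ both $\mu_1$ and $\mu_2$ are positive, which gives the criterion. The last assertion follows from $\mathcal L(u)\sim Ke^{-\beta t}t^\gamma$.
\end{proof}

For example, $\rho=0$ and $\delta=(3/5,-3/5)^T$ give $\chi<0$ and $\mu_D=\sigma=(4/5,1)^T$, so that
\[
\lambda_L(u)\sim Ku^{16/25}(-2\log u)^{7/50}\exp\big(-\tfrac{12}{25}\tau\sqrt{-2\log u}\big).
\]
Proposition 3.2(ii) of the preprint \citet{BPXS18} covers margins of opposite skewness when $\rho>0$, and states that the slowly varying part is a multiple of a power of the logarithm. It concerns the upper tail, but the condition $\delta_1\delta_2<0$ is the same in both tails (Corollary \ref{upper}). An exponential factor must therefore be added to that statement when $\tau\ne0$.

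Next we evaluate the uniform formula (\ref{unif}) for the skew normal. Let
\[
H(x)=2e^{(x^+)^2/2}\Phi(-x).
\]

\begin{Corollary}\label{closed}
Let $\mathbf X\sim SN_d(\theta,R)$, with $\kappa$ and $a_i=\sigma_i\mu_i$ given by (\ref{sol}). As $u\to0^+$,
\begin{align}
C(uw_1,\dots,uw_d)={}&\frac{u^\kappa H(t\chi)}{\sqrt{\det R}}\prod_{i=1}^d\bigg[\frac1{a_i}\Big(\frac{\sqrt{2\pi}\,t}{\sigma_i}\Big)^{a_i-1}\Big(\frac{w_i}{H(t\lambda_i\sigma_i)}\Big)^{a_i}\bigg]\notag\\
&\times\Big\{1+O\Big(\frac{\log t}{t}\Big)\Big\},\label{cl}
\end{align}
uniformly for $w$ in compact subsets of $(0,\infty)^d$ and $(\theta,R)$ in compact sets on which (\ref{sav}) holds. For $d=2$ this allows every compact set of values $(\theta_1,\theta_2,\rho)\in\R^2\times(-1,1)$.
\end{Corollary}

\begin{proof}
Here $h=0$, $p=1/2$, and $\mu_1,\dots,\mu_d$ are bounded away from zero. By (\ref{gb}), the density $f$ of $Z$ satisfies $|f(z_D,z_n)-f(0,z_n)|\le c_3|z_D|e^{-c_4z_n^2}$. So, by (\ref{oned}), replacing $f(z_D,z_n)$ by $f(0,z_n)$ changes $M(t,0)$ by $O(t^{-d-1}(1+t\mu_n)^{-1})$. By Lemma \ref{lem}(b) this is a relative error $O(1/t)$. Now $f(0,z_n)=\phi_d(0,R)\phi(z_n/\varsigma)/\varsigma$, and by (\ref{sol})
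\[
\int_{-ts_n}^\infty e^{-t\mu_nz}\phi(z/\varsigma)\frac{dz}{\varsigma}=\int_{-t\chi^-}^\infty e^{-t\chi^+x}\phi(x)\,dx=\tfrac12H(t\chi).
\]
The same computation applies to the $i$th marginal problem, with $1$, $\lambda_i\sigma_i$ and $1/\sigma_i$ in place of $R$, $\chi$ and $\mu_D$. Thus, up to factors $1+O(1/t)$,
\[
\frac{M(t,0)}p=\frac{H(t\chi)}{\sqrt{\det R}}\prod_{i=1}^d\frac{\sigma_i}{\sqrt{2\pi}\,ta_i},\qquad \frac{M_i(t)}p=\frac{\sigma_iH(t\lambda_i\sigma_i)}{\sqrt{2\pi}\,t}.
\]
Substituting in (\ref{unif}) gives (\ref{cl}).
\end{proof}

We have $H(-\infty)=2$, $H(0)=1$, and $H(x)\sim\sqrt{2/\pi}\,x^{-1}$ as $x\to\infty$. For fixed parameters, the separate bivariate regimes come from inserting one of these three forms at each occurrence of $H$ in (\ref{cl}). The transitions between them take place in windows of width $1/t$.

The regime also governs the accuracy of the first-order formula. Consider $SN_d(\theta,R)$ with $J$ empty. Put $B=\Sigma_{II}^{-1}$, and define vectors indexed by $I$ through $\omega_j=1/\mu_j$, $v_j=\sigma_j\ell_j$ for $j\le d$, and $v_n=0$ if $n\in I$. Then $h=0$ and $g(z)=g(0)\exp(-\frac12z_I^TBz_I)$. Since $c_{i1}=0$, we have $\varepsilon_I=-v/t+o(t^{-2})$ and $T_i=Q_{i3}(\ell_i)t^{-2}+o(t^{-2})$. Up to $o(t^{-2})$, the terms $j=0,1,2$ in the braces of (\ref{ratio}) are
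\[
1-\frac{v^TBv}{2t^2},\qquad\frac{\omega^TBv}{t^2},\qquad-\frac1{t^2}\sum_{j\le l}B_{jl}\omega_j\omega_l.
\]
Consequently $P_1=0$ and
\begin{equation}\label{P2}
P_2=\sum_{i=1}^da_i\big(\tfrac12\ell_i^2-k_i\ell_i-c_{i2}\big)-\tfrac12(v-\omega)^TB(v-\omega)-\tfrac12\sum_{j\in I}B_{jj}\omega_j^2.
\end{equation}

\begin{Corollary}\label{rate}
Let $\mathbf X\sim SN_2(\theta,R)$ with $\theta\ne0$, and write $\lambda_L(u)=Ku^{\kappa-1}t^\gamma\{1+\mathcal E(u)\}$. As $u\to0^+$,
\begin{enumerate}
\item[(a)] if $\chi=0$, then $k_1\ne k_2$, $\theta_1\neq0$ and
\[
\mathcal E(u)\sim\sqrt{2/\pi}\,(k_1-k_2)\theta_1\sigma_1\frac{\log t}{t};
\]
\item[(b)] if $\chi\ne0$ and $k_1\ne k_2$, then
\[
\mathcal E(u)=\frac{\sigma_1\sigma_2}{2}\Big(\theta_1\theta_2\mathbf 1_{\{\chi>0\}}-\frac{\rho}{1-\rho^2}\Big)\frac{(\log t)^2}{t^2}+O\Big(\frac{\log t}{t^2}\Big);
\]
\item[(c)] if $k_1=k_2$, then $\mathcal E(u)=-k_1\gamma\,t^{-2}\log t+O(t^{-2})$.
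\end{enumerate}
\end{Corollary}

\begin{proof}
(a) By (\ref{sol}), $I=\{1,2\}$ and $J=\{3\}$. Then (\ref{rows}) gives $\delta^T\mu_D=0$. As $\delta\ne0$ and $\mu_D>0$, we have $\delta_1\delta_2<0$, so $k_1\ne k_2$. Also $\theta_2\sigma_2=-\theta_1\sigma_1$, so $\theta_1\neq0$. Here $g(z)=\phi_2(z_D,R)\Phi(-\theta^Tz_D-z_3/\varsigma)$, and (\ref{P1}) becomes
\[
P_1=\sqrt{2/\pi}\sum_{i=1}^2\theta_i(\sigma_i\ell_i-1/\mu_i)=\sqrt{2/\pi}\,(k_1-k_2)\theta_1\sigma_1\log t+O(1).
\]

In the other two cases $\chi\ne0$ (in case (c) this follows from (a)). So $J$ is empty and $\mathcal E(u)=P_2t^{-2}+o(t^{-2})$.

(b) From $\mu_I=Bb_I$ we get $a_i=\sum_{j=1}^2\sigma_i\sigma_jB_{ij}$. The coefficient of $(\log t)^2$ in (\ref{P2}) is therefore
\[
\tfrac12\sum_{i,j=1}^2\sigma_i\sigma_jB_{ij}(k_i^2-k_ik_j)=\tfrac12\sigma_1\sigma_2B_{12}(k_1-k_2)^2=\tfrac12\sigma_1\sigma_2B_{12}.
\]
The block $B_{DD}$ is $R^{-1}$ if $\chi<0$, and $(R-\delta\delta^T)^{-1}=R^{-1}+\theta\theta^T$ if $\chi>0$.

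(c) The derivative of $v$ with respect to $\log t$ is $k_1b_I$. Since $\mu_I^Tv=\sum_ia_i\ell_i$ and $\mu_I^T\omega=|I|$, the derivative of (\ref{P2}) is
\[
k_1\Big\{\sum_ia_i(\ell_i-k_1)-\mu_I^T(v-\omega)\Big\}=k_1(|I|-k_1\kappa)=-k_1\gamma.
\]
Hence $P_2+k_1\gamma\log t$ is constant.
\end{proof}

Under equal skewness we can write out the whole of the second term. The factors in front of the braces below are those of Theorem~2 of \citet{FS15}.

\begin{Corollary}\label{equi}
Let $\mathbf X\sim SN_2(\theta,R)$ with $\theta_1=\theta_2=\vartheta$, and put $L=-\log u$. As $u\to0^+$,
\begin{enumerate}
\item[(a)] if $\vartheta>0$, with $\kappa=\frac2{1+\rho}+2\vartheta^2(1-\rho)$ and $\lambda=\frac{\vartheta(1+\rho)}{\sqrt{1+\vartheta^2(1-\rho^2)}}$,
\[
\lambda_L(u)=\frac{(2\pi\lambda)^\kappa u^{\kappa-1}L^{\kappa-3/2}}{2\pi^{3/2}\lambda\kappa^2\sqrt{\kappa-1}}\Big\{1+\frac{(3-2\kappa)\log(2\pi\lambda L)+e_+}{2L}+o\Big(\frac1L\Big)\Big\},
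\]
where $e_+=3\kappa+\kappa\lambda^{-2}-(\kappa\lambda)^{-2}-5/\kappa-1/(\kappa-1)$;
\item[(b)] if $\vartheta<0$, with $\kappa=\frac2{1+\rho}$,
\[
\lambda_L(u)=\frac{u^{\kappa-1}(\pi L)^{\kappa/2-1}}{\kappa\sqrt{\kappa-1}}\Big\{1+\frac{(1-\kappa/2)\log(\pi L)+e_-}{2L}+o\Big(\frac1L\Big)\Big\},
\]
where $e_-=\kappa-2/\kappa-1/(\kappa-1)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Both $\delta_i$ and $\chi$ have the sign of $\vartheta$. Formula (\ref{sol}) gives the stated values of $\kappa$, and by symmetry $a_1=a_2=\kappa/2$ and $\ell_1=\ell_2=\ell$, say.

(a) Here $I=\{1,2,3\}$, $\lambda_i=\lambda$, $A_i=1/(\pi\lambda)$, $\ell=\log(2\pi\lambda L)$ and $\mu=(\kappa/(2\sigma_1),\kappa/(2\sigma_1),\kappa\lambda)$. We have $R-\delta\delta^T=\sigma_1^2R_*$, where $R_*$ is the correlation matrix with off-diagonal entry $2/\kappa-1$. Hence $\det\Sigma=4\sigma_1^4(\kappa-1)/\kappa^2$ and
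\[
z^TBz=z_3^2+\sigma_1^{-2}(z_D+\delta z_3)^TR_*^{-1}(z_D+\delta z_3).
\]
It follows that
\[
(v-\omega)^TB(v-\omega)=\frac1{(\kappa\lambda)^2}+\kappa\Big(\ell-\frac3\kappa\Big)^2,\qquad \sum_jB_{jj}\omega_j^2=\frac2{\kappa-1}+\frac1{(\kappa\lambda)^2}+\frac1\kappa.
\]
So (\ref{P2}) gives $P_2=(3-2\kappa)\ell+e_+$. From (\ref{const}), $\gamma=2\kappa-3$ and $K=4(\pi\lambda)^\kappa/\{(2\pi)^{3/2}\lambda\kappa^2\sqrt{\kappa-1}\}$.

(b) Here $I=\{1,2\}$, $B=R^{-1}$, $\mu_1=\mu_2=\kappa/2$, $A_i=\sqrt{2/\pi}$ and $\ell=\frac12\log(\pi L)$. The two quadratic expressions equal $\kappa(\ell-2/\kappa)^2$ and $2/(\kappa-1)$, so $P_2=(2-\kappa)\ell+e_-$. Also $\gamma=\kappa-2$ and $K=(\pi/2)^{\kappa/2-1}/(\kappa\sqrt{\kappa-1})$.

In each case it remains to put $t^2=2L$ in (\ref{exp}) with $N=2$.
\end{proof}

Corollary \ref{closed} fills the gap between these two cases. Fix $\rho$ and let $\vartheta$ vary with $u$ in a bounded set. The leading terms above remain valid as long as $|\vartheta|t\to\infty$, since every argument of $H$ in (\ref{cl}) then tends to $\pm\infty$. If instead $\vartheta t\to c\in\R$, then $t\chi\to2c$, $t\lambda_i\sigma_i\to(1+\rho)c$ and $u^{\kappa-2/(1+\rho)}\to e^{-(1-\rho)(c^+)^2}$. The exponential factors in (\ref{cl}) cancel, and the ratio of $\lambda_L(u)$ to its value for the bivariate normal tends to
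\[
\frac{2\Phi(-2c)}{\{2\Phi(-(1+\rho)c)\}^{2/(1+\rho)}}.
\]

Lastly, the upper tail is obtained by reflection, as in \citet{FS15}.

\begin{Corollary}\label{upper}
Let $\mathbf X\sim SUN_{d,m}(R,\Delta,\Gamma,\tau)$. Theorem \ref{main} and Corollaries \ref{esn}--\ref{equi} hold with $\PP(X_i\ge F_i^{-1}(1-u_i),\ i\in D)$ in place of $C(u_1,\dots,u_d)$, provided that $\Delta$, $\delta$ and $\theta$ are replaced by their negatives in all hypotheses and constants.
\end{Corollary}

\begin{proof}
This probability is the copula of $-\mathbf X$ evaluated at $(u_1,\dots,u_d)$. Changing the sign of $Z_D$ in the definition of $\mathbf X$ shows that $-\mathbf X\sim SUN_{d,m}(R,-\Delta,\Gamma,\tau)$.
\end{proof}

\end{document}
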